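# Fragility of common-prior pricing when Bayesian learners agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-neutral Bayesian traders observe public, conditionally i.i.d. signals with finitely many values. They can resell, but not short, an asset whose value is a continuous function of the signal distribution, and they do not discount. We show that arbitrarily near any common prior, in the weak topology, there are two priors whose posteriors are arbitrarily close after every history, but under which the asset trades at almost its highest possible payoff when the horizon is long. For binary signals we then study how long the horizon must be. If priors are within $\varepsilon$ of a common prior on $(0,1)$, the common-prior price is asymptotically correct for horizons $(1/\varepsilon)^{o(1/\varepsilon)}$ with two traders, and for horizons $o(\varepsilon^{-3})$ with any fixed number. Near a two-state model it can fail at horizon $(1/\varepsilon)^{C/\varepsilon}$ with two traders, at horizon $\varepsilon^{-8}$ with three, and at horizon $\varepsilon^{-3-\eta}$, for any $\eta>0$, with sufficiently many.

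**Keywords.** Bayesian learning, common prior, merging of opinions, speculation.

**JEL classification.** C11, D83, G12.

## 1. Introduction

### 1.1 *Motivation*

The argument that learning justifies the common-prior assumption has two steps. First, individuals who see the same data come to hold nearly the same beliefs (Savage 1954, Blackwell and Dubins 1962). Second, individuals with nearly the same beliefs behave nearly as they would under a common prior.

Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, show that the first step can fail. When the long-run frequency of signals does not quite identify the state, arbitrarily small doubts about the signal distributions can produce lasting disagreement. In their asset-trading example, the prospect of this disagreement changes behavior. Their critique leaves the argument intact wherever the payoff-relevant parameter is identified and agreement is robust.

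This paper grants the first step and examines the second. All information is public, priors are commonly known, and the value of the asset is identified by the data. We show that the common-prior model can nevertheless get the price entirely wrong. How quickly it can go wrong depends on the number of traders, and there is an exponential gap between two and three.

### 1.2 *Formulation*

We use the market of Harrison and Kreps (1978), with Bayesian learning as in Morris (1996). Signals take finitely many values and are i.i.d. with an unknown distribution $p$. An asset pays a continuous function $v(p)$ after $T$ rounds of trade. Traders are risk neutral, do not discount, and cannot sell short. Under a common prior $G$, the price is $\int v\,dG$ for every $T$.

Our first result (Theorem 1) is that every $G$ is a weak limit of pairs of priors, with continuous positive densities, under which the long-horizon price approaches $\max v$. The two posteriors are close *after every history*, including the histories that both traders find unlikely. For example, two traders can be almost sure that a coin is almost fair, and never differ by more than $0.01$ on the probability of any toss. Yet a ticket paying 1 if a distant toss is heads sells for $0.99$, and so does the ticket on tails.

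For a residual set of pairs of priors, the long-horizon price equals $\max v$ after every history, although both traders learn $p$ (Theorem 2). With three or more signal values, normally distributed doubts about the log odds are enough to bring the price close to $\max v$ (Theorem 3).

Our main results (Theorems 5 and 6) concern the horizon. Let signals be binary, and let $N$ traders have priors within Prokhorov distance $\varepsilon$ of $G$. The middle column below holds for every $G$ on $(0,1)$. The last holds for two-state models in which the asset's value differs across the states.

| Traders | The price tends to $\int v\,dG$ if | It can fail to do so if |
|---|---|---|
| $N=2$ | $\log T=o(\varepsilon^{-1}\log(1/\varepsilon))$ | $\log T\ge C\varepsilon^{-1}\log(1/\varepsilon)$ |
| $N=3$ | $T=o(\varepsilon^{-3})$ | $T\ge\varepsilon^{-8}$ |
| $N$ large | $T=o(\varepsilon^{-3})$ | $T\ge\varepsilon^{-\kappa_N}$, where $\kappa_N\to3$ |

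### 1.3 *Interpretation*

Public signals and commonly known priors remove all uncertainty about other people's current beliefs. A hierarchy of beliefs across time remains. Today's buyer forecasts the next buyer's forecast of what a third buyer will pay. Asymptotic learning and asymptotic agreement restrict the first two levels of this hierarchy, whereas the price depends on all of them.

Bayes' rule does restrict the higher levels. With two traders and binary signals, it keeps a small disagreement small along the chain of resales, so the premium accumulates very slowly. This is a strong defense of the common prior for markets with two belief types, since it requires no regularity of their priors. The defense does not extend to three types, among whom disagreement can grow geometrically along the chain. A two-type model can therefore greatly overstate the robustness of common-prior predictions.

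These are statements about worst cases in a frictionless market. They do not say that priors met in practice produce large bubbles.

### 1.4 *A brief literature review*

The closest work is by Morris (1996) and Werner (2017). Morris introduces learning about i.i.d. binary dividends into the Harrison–Kreps model. He shows that reasonable priors can generate a large premium, which disappears as data accumulate. Werner gives likelihood-ratio conditions for a premium and relates its disappearance to the merging of beliefs; see also his survey (Werner 2026). Our Theorem 4 is a horizon-free counterpart of these convergence results. Scheinkman and Xiong (2003) obtain a lasting premium from overconfidence. Muhle-Karbe and Nutz (2018) develop, in continuous time, the representation of the price as a control problem that we use below. We are not aware of earlier bounds on the horizon that are uniform over nearby priors, or of the distinction between two and three traders.

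It is well known that long chains of beliefs can magnify small perturbations (Rubinstein 1989, Weinstein and Yildiz 2007). Related amplification appears in Golub and Morris (2017) with private information, in Han and Kyle (2018) with differing beliefs about beliefs, and in Steiner and Stewart (2015) with coarse reasoning and frequent trade. Cripps et al. (2008) study higher-order beliefs under private learning. In our model, every belief in the chain is an ordinary posterior from one public sample.

The category argument follows Freedman (1965), although our posteriors are consistent. The proof of Theorem 3 uses alternating projections in the spirit of Csiszár and Tusnády (1984).

Section 2 presents the model and Section 3 explains the mechanism. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

Signals $s_1,s_2,\dots$ take values in a finite set $\Sigma$ with $|\Sigma|\ge2$. Given $p\in\Delta\equiv\Delta(\Sigma)$, they are i.i.d. with distribution $p$. We give $\Delta$ the supremum norm and write $\Delta^\circ$ for its relative interior. Let $h_n=(s_1,\dots,s_n)$, and let $\rho(h)$ be the empirical distribution of a history $h$.

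A *prior* is a probability measure $F$ on $\Delta$ with $F(\Delta^\circ)>0$, so that every history has positive probability. Its posterior is $F_h$. The Prokhorov distance $d(F,G)$ is the least $\varepsilon$ for which draws from $F$ and $G$ can be coupled to lie within $\varepsilon$ of each other with probability at least $1-\varepsilon$. It metrizes weak convergence. Following ACY, a *standard model* is a prior $G=\sum_\theta\pi_\theta\delta_{p_\theta}$ with finitely many states $\theta$, positive weights, and distinct $p_\theta\in\Delta^\circ$.

Trader $i\in\{1,\dots,N\}$ has prior $F^i$, with associated probability $\Pr^i$ and expectation $\mathbb E^i$. His forecast of the next signal is $m^i_\sigma(h)=\mathbb E^i[p_\sigma\mid h]$. Each trader stands for a competitive class with unlimited wealth.

An *asset* is a continuous function $v:\Delta\to[0,1]$. It is traded at dates $0,\dots,T$ and then pays $v(p)$. Its Harrison–Kreps price is

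$$
\Pi_T(h)=\begin{cases}\max_i\mathbb E^i[v\mid h]&\text{if }|h|=T,\\ \max_i\sum_\sigma m^i_\sigma(h)\,\Pi_T(h\sigma)&\text{if }|h|<T.\end{cases}\tag{1}
$$

We write $\Pi_T$ for the price at date 0. By backward induction, $\Pi_T(h)$ is weakly continuous in the priors, 1-Lipschitz in $v$, and nondecreasing in $T$. Let $\Pi_\infty(h)=\lim_T\Pi_T(h)$.

An *ownership rule* $\alpha$ assigns a trader to each history. Under the associated law $Q^\alpha$, the signal after $h$ is drawn from $m^{\alpha(h)}(h)$. At date $T$, a value $\tilde p$ is drawn from the posterior of trader $\alpha(h_T)$. Then (1) is the Bellman equation for

$$
\Pi_T=\max_\alpha\mathbb E^{Q^\alpha}[v(\tilde p)].\tag{2}
$$

In this model, agreement is robust uniformly over time. Part (i) of the next lemma is a version of the uniform consistency theorem of Diaconis and Freedman (1990).

**Lemma 1.** (i) *Let $G$ have full support. For every $\eta>0$, there are $n_0$ and a neighborhood of $G$ in which $d(F_h,\delta_{\rho(h)})\le\eta$ whenever $|h|\ge n_0$. Moreover, $\sup_h d(F^1_h,F^2_h)\to0$ as $F^1,F^2\to G$.*

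(ii) *Let $G$ be a standard model, and let $\eta>0$. As all priors tend to $G$, each trader assigns probability tending to 1 to the event that all posteriors are within $\eta$ of one another at all dates.*

**Remark 1.** To recover the ACY model, let $\phi(\cdot\mid p)$ be a continuous, strictly positive distribution over states. Give trader $i$ the joint prior $F^i(dp)\,\phi(\theta\mid p)$. If the $F^i$ have continuous positive densities, ACY's Assumption 1 holds. Every trader's asymptotic belief at frequency $\rho$ is $\phi(\cdot\mid\rho)$, so asymptotic agreement is exact. The asset paying 1 in state $A$ corresponds to $v(p)=\phi(A\mid p)$.

## 3. A binary example

This section is informal. Let $\Sigma=\{0,1\}$, identify $p$ with the probability of a 1, and take $v(p)=p$. The asset is then equivalent to a bet on $s_{T+1}$.

Choose closely spaced frequencies $x_1<x_2<\cdots$ with slowly shrinking gaps. Trader 1 considers only the odd-numbered ones possible and is almost sure of $x_1$. Trader 2 considers only the even-numbered ones possible and is almost sure of $x_2$.

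Trader 2 expects the data to settle at $x_2$. Such data would persuade trader 1 of $x_3$, which fits slightly better than $x_1$. Trader 1 would then expect a much longer sample to settle at $x_3$, which would persuade trader 2 of $x_4$, and so on. Each owner is almost sure that he will resell to someone a little more optimistic. Today's price is therefore close to the top of the chain.

With $N$ traders taking turns, the next buyer last held the belief $x_{k+1-N}$. Data at $x_k$ can move him to any point that is closer to $x_k$ than his old belief. The fastest chain thus satisfies, approximately,

$$
x_{k+1}-x_k=x_k-x_{k+1-N}.
$$

For $N=2$ the gaps stay constant, and about $1/\varepsilon$ resales are needed to turn an initial gap $\varepsilon$ into a large premium. For $N=3$ each gap is the sum of the preceding two, and about $\log(1/\varepsilon)$ resales suffice. Each resale multiplies the sample size. This suggests an exponentially long horizon for two traders and a polynomial one for three. The hard part is to show that no other pair of priors does substantially better.

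## 4. Fragility of common-prior pricing: Main results

### 4.1 *Discontinuity despite agreement*

Additional traders can only raise the price, so in this subsection we take $N=2$.

**Theorem 1** (Maximal discontinuity). *Fix a prior $G$, finitely many assets, $\varepsilon>0$, and $\bar n<\infty$. There are priors $F^1,F^2$ with continuous positive densities such that*

(i) *$d(F^i,G)<\varepsilon$ for $i=1,2$;*

(ii) *$d(F^1_h,F^2_h)<\varepsilon$ for every history $h$;*

(iii) *$\Pi_T(h)>\max v-\varepsilon$ for each of the assets, every $h$ with $|h|\le\bar n$, and all sufficiently large $T$.*

**Theorem 2** (Generic permanent bubbles). *For a dense $G_\delta$ set of pairs of priors in the weak topology, both priors have full support, and $\Pi_\infty(h)=\max v$ for every history $h$ and every asset $v$.*

By Lemma 1, the traders in Theorem 2 learn, and agree in the limit, along every path whose frequencies converge. The long-horizon price is unaffected by anything they learn.

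In ACY's canonical binary example, normal tails make agreement robust. With more signal values, they do not make prices robust.

**Theorem 3** (Discontinuity with normal doubts). *Let $|\Sigma|\ge3$. Fix a standard model, an asset $v$, and $\varepsilon>0$. There are priors $F^i=\sum_\theta\pi_\theta F^i_\theta$ such that $d(F^i_\theta,\delta_{p_\theta})<\varepsilon$, the vector of log odds is nondegenerate normal under each $F^i_\theta$, and $\Pi_T>\max v-\varepsilon$ for all sufficiently large $T$.*

The normal distributions used in the proof are highly elongated. Each is concentrated near a one-parameter theory, and resale leads toward the point at which the theories intersect.

### 4.2 *Continuity in total variation*

A stronger notion of closeness restores continuity at all horizons.

**Theorem 4** (Horizon-free continuity). *If every $F^i$ is within $\eta$ of $F^1$ in total variation, then*

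$$
0\le\Pi_\infty-\int v\,dF^1\le8(N\eta)^{1/3}.
$$

*If the priors are mutually absolutely continuous, then $\Pi_\infty(h_n)\to v(p)$ almost surely according to each trader.*

Hence the bubbles of Theorem 1 eventually deflate, and the pairs in Theorem 2 are not mutually absolutely continuous.

### 4.3 *The critical horizon*

From now on, $\Sigma=\{0,1\}$ and $p\in[0,1]$. For fixed $G$ and $v$, let $\bar\Pi_N(\varepsilon,T)$ be the supremum of $\Pi_T$ over all $N$-tuples of priors within distance $\varepsilon$ of $G$. Since $\Pi_T\ge\int v\,dF^1$, the price cannot fall below $\int v\,dG$ in the limit. Only the supremum is at issue. Below, $N$ is fixed, $\varepsilon\to0$, and $T$ depends on $\varepsilon$.

**Theorem 5** (Continuity below the critical horizon). *Let signals be binary and $G((0,1))=1$. Then $\bar\Pi_N(\varepsilon,T)\to\int v\,dG$ for every asset $v$ if either*

(i) *$\varepsilon^3T\to0$, or*

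(ii) *$N=2$ and $\log T=o(\varepsilon^{-1}\log(1/\varepsilon))$.*

**Theorem 6** (Discontinuity above the critical horizon). *Let signals be binary, and let $G$ be a standard model with two states $A$ and $B$. There are a constant $C$ and exponents $\kappa_N\le8$, $N\ge3$, with $\kappa_N\to3$, such that*

$$
\liminf_{\varepsilon\to0}\bar\Pi_N(\varepsilon,T)\ge\max\{v(p_A),v(p_B)\}
$$

*for every asset $v$ if either*

(i) *$N\ge3$ and $T\ge\varepsilon^{-\kappa_N}$, or*

(ii) *$N=2$ and $\log T\ge C\varepsilon^{-1}\log(1/\varepsilon)$.*

*The priors can be chosen to have continuous positive densities.*

In Theorem 6 the asset is priced as if the better state were certain, however small its probability. These priors need not agree after every history. By Lemma 1(ii), however, each trader is almost sure that no appreciable disagreement will ever occur.

The proof of Theorem 5(ii) starts from an identity special to two traders. The product of their likelihoods equals the likelihood of the forecaster who always follows the optimist times that of the forecaster who always follows the pessimist. This bounds current disagreement by average past disagreement, unless the current forecasts straddle many past forecasts of the optimist. A product of two conditional expectations turns out to be a supermartingale, and it shows that such straddling is negligible.

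**Remark 2.** In the model of Morris (1996), the signals are dividends and the discount factor is $\beta$. By Lemma 5(c) below, one ownership rule maximizes the expected dividend at every date. The normalized price is therefore $(1-\beta)\sum_{T\ge0}\beta^T\Pi_T$ with $v(p)=p$, and $1/(1-\beta)$ plays the role of the horizon.

## 5. Concluding remarks

Agreement, even after every history, does not by itself justify common-prior pricing. Closeness in total variation does. With binary signals, so does closeness in the weak topology combined with a bound on the horizon, and the permissible horizon is exponentially longer for two traders than for three.

We have not determined the exact exponent for a fixed $N\ge3$, which lies between 3 and 8 in two-state models. We also do not know whether Theorem 5(ii) extends to more than two signal values.

## Appendix: Proofs

Write $D(x,y)=\sum_\sigma x_\sigma\log(x_\sigma/y_\sigma)$. Pinsker's inequality gives $D(x,y)\ge2\|x-y\|^2$. Constants denoted by $C$ may change from line to line.

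### A.1 *Preliminaries*

**Proof of Lemma 1.** After a history of length $n$ with frequency $\rho$, the likelihood is proportional to $e^{-nD(\rho,p)}$. Hence

$$
F_h(\|p-\rho\|>\eta)\le e^{-n\eta^2}\big/F(D(\rho,p)\le\eta^2).\tag{3}
$$

(i) Choose $\eta'>0$ with $-\log(1-\eta')\le\eta^2$. The set in the denominator contains $(1-\eta')\rho+\eta'\Delta^\circ$. It therefore contains one of finitely many nonempty open sets that can be chosen independently of $\rho$. Their masses are bounded away from zero for $F$ near $G$, which proves the first claim. The second follows because $F_h$ is continuous in $F$ at each of the finitely many shorter histories.

(ii) Choose $\eta'$ so that $D(\rho,p)\le\eta^2$ whenever $\rho$ and $p$ are within $\eta'$ of the same $p_\theta$. For large $n_0$ and priors near $G$, Hoeffding's inequality shows that each trader is almost sure that $\rho(h_n)$ is within $\eta'$ of some $p_\theta$ for all $n\ge n_0$. On this event the denominator in (3) is at least $\min_\theta\pi_\theta/2$ for every trader. All posteriors are then within $\eta$ of $\delta_{\rho(h_n)}$, if $n_0$ is large. Earlier dates are covered by continuity, and $\eta$ was arbitrary. □

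For binary signals, let $\ell(x)=\log(x/(1-x))$, so that $\ell'\ge4$. For $x<x'$, define

$$
\zeta(x,x')=\frac{\int_x^{x'}p\,\ell'(p)\,dp}{\ell(x')-\ell(x)}.
$$

After $n$ signals with frequency $\rho$, the log likelihood ratio of $x'$ to $x$ is

$$
n\,[\rho-\zeta(x,x')]\,[\ell(x')-\ell(x)].\tag{4}
$$

As a weighted average over $[x,x']$, $\zeta$ increases in both arguments. On any compact subinterval of $(0,1)$,

$$
\zeta(x,x')\le\tfrac12(x+x')+C_0(x'-x)^2.\tag{5}
$$

**Lemma 2.** *Let $0<a<a'<1$. There is $c>0$ such that, for all small $\varepsilon$, there are points $x_1=a<x_2<\dots<x_K$ with $x_{K-1}<a'\le x_K$, all gaps in $[c\varepsilon,\varepsilon]$, and*

$$
\zeta(x_{k-1},x_{k+1})\le x_k-2c^2\varepsilon^2\qquad(1<k<K).
$$

**Proof.** Take $C_0$ for a compact neighborhood of $[a,a']$ in $(0,1)$, and let $C'=8C_0+4$. Define the gaps $g_k=x_k-x_{k-1}$ by $g_2=\varepsilon$ and $g_{k+1}=g_k(1-C'g_k)$. As long as $x_k<a'$,

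$$
g_{k+1}\ge\varepsilon\exp\Big(-2C'\sum_{j\le k}g_j\Big)\ge c\varepsilon,\qquad c=e^{-2C'}.
$$

So the chain reaches $a'$. By (5), $\zeta(x_{k-1},x_{k+1})\le x_k-C'g_k^2/2+4C_0g_k^2=x_k-2g_k^2$. □

### A.2 *Proofs of Theorems 1–3*

**Lemma 3.** *Let $N=2$ and $\beta<\max v$. The pairs of priors with $\Pi_\infty(h)\ge\beta$ for all $h$ are dense.*

**Proof.** Assume $\beta>0$. We use priors carried by $\Delta^\circ$, and denote their supports in $\Delta^\circ$ by $S^1$ and $S^2$.

Suppose that, after some history, signals are i.i.d. with distribution $x\in\Delta^\circ$. Then trader $j$'s posterior almost surely concentrates on every neighborhood of the set of minimizers of $D(x,\cdot)$ over $S^j$ (Berk 1966). Indeed, the average negative log likelihood of $y$ is $(1+o(1))\sum_\sigma x_\sigma\log(1/y_\sigma)$ uniformly in $y$, and $D(x,\cdot)$ has compact sublevel sets in $\Delta^\circ$.

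Writing $\mathbb E_x$ for expectation under such signals, define

$$
U(x)=\inf_h\liminf_n\mathbb E_x\,\Pi_\infty(hs_1\cdots s_n).
$$

By (1), $\Pi_\infty$ is a supermartingale for each trader. Fatou's lemma therefore gives

$$
\Pi_\infty(h)\ge\int U\,dF^j_h\qquad\text{for all }h,j.\tag{6}
$$

Call $x$ *good* if $U(x)\ge\beta$. Posterior concentration has two consequences.

(G1) A point $x\in S^1\cup S^2$ with $v(x)\ge\beta$ is good, because $\Pi_\infty(h)\ge\mathbb E^j[v\mid h]$.

(G2) If all points of $S^j$ in a neighborhood of the minimizers of $D(x,\cdot)$ over $S^j$ are good, then $x$ is good, by (6).

By (6), it is enough to approximate any given pair of priors by a pair whose support points are all good. Fix $p^*\in\Delta^\circ$ with $v(p^*)>\beta$.

*Two signal values.* Take an open interval $J_0\ni p^*$, with closure in $(0,1)$, on which $v>\beta$. Start the chain of Lemma 2 at a small $a>0$, with a small $\varepsilon$, and stop at its first point in $J_0$. By symmetry, construct a descending chain from $1-a$ into $J_0$. In each chain, give the odd-numbered points to trader 1 and the even-numbered points to trader 2. Give both traders a fine finite grid between the two endpoints.

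Points in $J_0$ are good by (G1). Any other point belongs to a chain. By (4) and the unimodality of $D(x,\cdot)$, its unique minimizer in the other trader's support is its successor in that chain. So all points are good, by (G2) and backward induction. Both supports become dense in $[0,1]$ as the construction is refined. Priors with exactly these supports therefore approximate any pair.

*Three or more signal values.* Log odds identify $\Delta^\circ$ with a Euclidean space of dimension at least 2. Approximate the given priors by finitely supported ones whose atoms all differ from $p^*$ and lie on pairwise distinct lines through $p^*$. Replace each atom by a normal distribution along its line, with small positive variance. Then $S^1$ and $S^2$ are finite unions of lines, and $S^1\cap S^2=\{p^*\}$.

Each line is an exponential family $y_\sigma(t)\propto p^*_\sigma e^{tf(\sigma)}$ with $f$ nonconstant. Let $\Phi(x)=D(x,p^*)$. Since $\frac{d}{dt}\Phi(y(t))=t\operatorname{Var}_{y(t)}f$, the function $\Phi$ strictly increases along each half-line from $p^*$. The minimizer $y$ of $D(x,\cdot)$ on a line satisfies $\mathbb E_xf=\mathbb E_yf$. Hence $\mathbb E_x\log(y/p^*)=\mathbb E_y\log(y/p^*)$, that is,

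$$
\Phi(y)=\Phi(x)-D(x,y).\tag{7}
$$

Suppose that some support points are not good, and let $\Phi_0$ be the infimum of $\Phi$ over them. This is also the infimum over such points on one of the finitely many half-lines, say one in $S^i$. By monotonicity along that half-line, there are points $x_k$ on it that are not good and converge to some $x\in\Delta^\circ$ with $\Phi(x)=\Phi_0$. By (G1), $x\ne p^*$. So $x$ is at positive distance from $S^j$, where $j\ne i$. For large $k$, (7) and Pinsker's inequality then put every minimizer of $D(x_k,\cdot)$ over $S^j$ in the open set $\{\Phi<\Phi_0\}$. By (G2), $x_k$ is good, a contradiction. □

**Proof of Theorem 2.** For each $h$, $v$, and $k$, the set of pairs with $\Pi_\infty(h)>\max v-1/k$ is open, because $\Pi_\infty(h)$ is a supremum of continuous functions. It is dense by Lemma 3. Intersect these sets over all $h$, all $k$, and a countable dense set of assets. Intersect also with the pairs of full-support priors, which form a dense $G_\delta$. The priors form an open subset of a compact metric space, so Baire's theorem applies. The Lipschitz property extends the conclusion to all assets. □

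**Proof of Theorem 1.** Choose a full-support $G'$ with $d(G',G)<\varepsilon/2$. By Lemma 1(i), conditions (i) and (ii) hold throughout a neighborhood of $(G',G')$. Choose a pair in this neighborhood as in Theorem 2. It satisfies (iii) at some finite $T$. These finitely many strict inequalities survive a close enough approximation by priors with continuous positive densities. They extend to larger $T$ by monotonicity. □

**Proof of Theorem 3.** Apply the second construction in Lemma 3 with $\max v-\varepsilon<\beta<\max v$. Give each trader one atom of weight $\pi_\theta$ near each $p_\theta$ before spreading it along its line. Then $\Pi_T>\max v-\varepsilon$ for some finite $T$. By continuity, this remains true after adding a small multiple of the identity to each covariance matrix. □

### A.3 *Proof of Theorem 4*

The next lemma uses the Hellinger-process method (Kabanov et al. 1986).

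**Lemma 4.** *Suppose that every trader's law of $h_n$ is within $\eta$ of trader 1's in total variation, where $0<\eta\le1/N$. Then, under every $Q^\alpha$, the law of $h_n$ is within $6(N\eta)^{1/3}$ of trader 1's.*

**Proof.** Let $Y^\alpha$ be the likelihood ratio of $h_n$ under $Q^\alpha$ relative to $\Pr^1$, and let

$$
H^\alpha=-\sum_{k<n}\log\sum_\sigma\sqrt{m^1_\sigma(h_k)\,m^{\alpha(h_k)}_\sigma(h_k)}.
$$

Each date contributes a nonnegative amount to $H^\alpha$. Successive conditioning gives $\mathbb E^1[\sqrt{Y^\alpha}e^{H^\alpha}]=1$.

For the constant rule $i$, we have $\mathbb E^1\sqrt{Y^i}\ge\mathbb E^1\min(Y^i,1)\ge1-\eta$. Hence $\mathbb E^1[\sqrt{Y^i}H^i]\le\eta$. Also $\Pr^1(Y^i<1/4)\le4\eta/3$, so $\mathbb E^1\min(H^i,1)\le4\eta$. Since $H^\alpha\le\sum_iH^i$, it follows that $\Pr^1(H^\alpha>x)\le4N\eta/x$ for $0<x\le1$.

Let $\alpha'$ follow $\alpha$ until the next contribution would take the running total above $x$, and select trader 1 from then on. Then $H^{\alpha'}\le x$, so $\mathbb E^1\sqrt{Y^{\alpha'}}\ge e^{-x}$. Thus $Q^{\alpha'}$ is within $\sqrt{1-e^{-2x}}\le\sqrt{2x}$ of $\Pr^1$ on histories of length $n$. The laws $Q^\alpha$ and $Q^{\alpha'}$ coincide on $\{H^\alpha\le x\}$. The required distance is therefore at most $4N\eta/x+\sqrt{2x}$. Take $x=(N\eta)^{2/3}$. □

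**Proof of Theorem 4.** We may assume $0<N\eta\le1$. The joint laws of $(p,h_T)$ under traders $i$ and 1 are within $\eta$ in total variation, as are their laws of $h_T$. By the triangle inequality, the $\Pr^1$-expected distance between their posteriors is at most $2\eta$. Now (2) and Lemma 4 give

$$
\Pi_T\le\int v\,dF^1+2N\eta+6(N\eta)^{1/3}.
$$

This proves the first claim.

Blackwell and Dubins (1962) show that, under mutually absolutely continuous laws, the conditional laws of the future signals merge in total variation almost surely. Since $p$ is almost surely a function of the future signals, the posteriors merge too. Apply the first claim to them, and use $\mathbb E^1[v\mid h_n]\to v(p)$. □

### A.4 *Proof of Theorem 5*

Signals are now binary. Let $m^i_n$ and $V^i_n$ be trader $i$'s posterior mean and variance of $p$, and let $\rho_n=\rho(h_n)$. Bayes' rule gives

$$
m^i_{n+1}-m^i_n=\frac{V^i_n\,(s_{n+1}-m^i_n)}{m^i_n(1-m^i_n)}.\tag{8}
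$$

Let $q_n=\max_im^i_n$, and call the first trader attaining this maximum the *optimist*. Let $Q^+$ be the law induced by always selecting the optimist. From here on, $\mathbb E$ without a superscript refers to $Q^+$. Put $\xi_{n+1}=s_{n+1}-q_n$ and $W_t=\sum_{n<t}\xi_{n+1}$, so that $W$ is a $Q^+$-martingale. Let $L_t(x)$ be the likelihood of $h_t$ at $p=x$.

**Lemma 5.** (a) *$\Pr^i(h_t)\le L_t(m^i_t)\exp(-tV^i_t/2)$.*

(b) *For bounded nondecreasing $\psi$, the process $\mathbb E^i[\psi(p)\mid h_n]$ is a $Q^+$-submartingale.*

(c) *From any history, the number of 1s at a later date is stochastically at least as large under $Q^+$ as under any $Q^\alpha$.*

**Proof.** (a) The relative entropy of the posterior with respect to the prior is nonnegative, so $\log\Pr^i(h_t)\le\mathbb E^i[\log L_t(p)\mid h_t]$. Now use $(\log L_t)''\le-t$.

(b) At each date, the posterior increases stochastically with the number of 1s. The process is a martingale when the next signal is 1 with probability $m^i_n$, and $q_n\ge m^i_n$.

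(c) Posteriors depend only on the date and the number of 1s. Generate both sequences from the same uniform random variables. When the two counts are equal, $Q^+$ produces a 1 whenever $Q^\alpha$ does. So the count under $Q^\alpha$ never overtakes the other. □

The main step is the following lemma.

**Lemma 6.** *Fix $N$ and $a\in(0,1/2)$. Consider any sequence of binary markets, together with numbers $c\in[a,1-a]$ and $\gamma\to0$, and dates $t_0\le T$ with $\gamma^2t_0\to\infty$. Let $I$ be the event that*

$$
\mathbb E^i[(p-c)^2\mid h_n]\le\gamma^2\qquad\text{for all }i\text{ and all }n\le t_0.
$$

*Suppose that either* (i) *$\gamma T/t_0\to0$, or* (ii) *$N=2$ and $\gamma\log T/\log\log T\to0$. Then, for every $\eta>0$,*

$$
Q^+\big(I\cap\{\max_i\mathbb E^i[(p-c)^2\mid h_T]>\eta\}\big)\to0.
$$

In the proof, constants depend only on $a$. We may assume that the condition defining $I$ holds at date 0. For any martingale $M$ with $M_0=0$ and increments bounded by 1, Doob's $L^2$ inequality on the blocks $[2^jt_0,2^{j+1}t_0]$ gives

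$$
\mathbb E\sup_{t\ge t_0}t^{-3/4}|M_t|\le Ct_0^{-1/4}.\tag{9}
$$

**Proof in case (i).** Let $x_t=|\rho_t-c|$. Each prior puts mass at least $3/4$ within $2\gamma$ of $c$. For $t\ge t_0\ge\gamma^{-2}$, Lemma 5(a) therefore gives

$$
D(\rho_t,m^i_t)+V^i_t/2\le\max_{|p-c|\le2\gamma}D(\rho_t,p)+\gamma^2.
$$

Suppose that $x_t$ is below a sufficiently small constant. The right side is then at most $C(x_t+\gamma)^2$, so Pinsker's inequality yields

$$
\mathbb E^i[(p-c)^2\mid h_t]\le C(x_t+\gamma)^2.\tag{10}
$$

On compact subintervals of $(0,1)$, we have $\sqrt{2\rho(1-\rho)D(\rho,p)}=|p-\rho|+O(|p-\rho|^2)$. Taking square roots in the inequality preceding (10) thus gives the sharper bound

$$
|m^i_t-c|\le2x_t+Cx_t^2+C\gamma.
$$

By (9), with probability tending to 1, $|W_t|\le\gamma t$ for all $t\ge t_0$. Work on the intersection of this event with $I$. Since $t(\rho_t-c)=\sum_{n<t}(q_n-c)+W_t$, there is a constant $C_2$ such that

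$$
x_t\le C_2\gamma+\frac1t\sum_{t_0\le n<t}(2x_n+C_2x_n^2),
$$

provided that $x_{t_0},\dots,x_{t-1}$ are small.

Put $y_t=2C_2\gamma t/t_0$, so that $y_T\to0$. We claim that $x_t\le y_t+4C_2y_t^2-C_2\gamma$ for $t_0\le t\le T$. If this holds before $t$, then $x_n\le2y_n$ is small, and each summand is at most $2y_n+12C_2y_n^2-2C_2\gamma$. Therefore

$$
x_t\le C_2\gamma+\Big(y_t-2C_2\gamma\frac{t_0}t\Big)+4C_2y_t^2-2C_2\gamma\Big(1-\frac{t_0}t\Big),
$$

which is the claim at $t$. Hence $x_T\to0$, and (10) completes the proof. □

**Proof in case (ii).** Let $w_n=\min_im^i_n$, and define

$$
\bar q_t=\frac1t\sum_{n<t}q_n,\qquad\bar D_t=\frac1t\sum_{n<t}D(q_n,w_n),\qquad r_t^2=\sum_{i=1}^2\mathbb E^i[(p-\bar q_t)^2\mid h_t],
$$

with $\bar q_0=q_0$. Note that $\bar q_{n+1}-\bar q_n=(q_n-\bar q_n)/(n+1)$.

*Step 1: Two pathwise inequalities.* The product $\Pr^1(h_t)\Pr^2(h_t)$ is a product of one-period forecast probabilities. At date $n$ the two forecasts are $q_n$ and $w_n$, in some order. The log probability of $s_{n+1}$ under a forecast $x$ is $-D(q_n,x)+\xi_{n+1}\ell(x)$, plus a term independent of $x$. Taking logarithms in Lemma 5(a) and adding over the two traders gives

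$$
\sum_{n<t}[D(q_n,q_t)+D(q_n,w_t)]+\frac t2(V^1_t+V^2_t)\le t\bar D_t+R_t,\tag{11}
$$

where

$$
R_t=\sum_{n<t}\xi_{n+1}(u_t-u_n),\qquad u_n=\ell(q_n)+\ell(w_n).
$$

By the Pinsker and Jensen inequalities, (11) implies

$$
r_t^2\le2\bar D_t+2R_t/t.\tag{12}
$$

Next, let $J=[a/2,1-a/2]$, and take $w\le x$ in $J$. The function $y\mapsto D(y,x)+D(y,w)-D(x,w)$ vanishes at $x$, equals $D(w,x)-D(x,w)$ at $w$, and has second derivative in $[8,C]$ on $J$. The remainder formula for linear interpolation gives, for all $y\in J$,

$$
D(y,x)+D(y,w)\ge D(x,w)+\chi(x,w)(x-y)+4(w-y)_+^2-C(x-y)_+(y-w)_+.\tag{13}
$$

Here $\chi(x,w)=[D(w,x)-D(x,w)]/(x-w)$ and $\chi(x,x)=0$. By Taylor's theorem, there is $C_1\ge1$ such that both $D(x,w)$ and $|\chi(x,w)|$ are at most $C_1(x-w)^2$ on $J$.

*Step 2: Localization.* Set

$$
\Gamma^2=32C_1\gamma^2,\qquad b=\min\{a/4,\,1/(64C_1)\}.
$$

Let $\tau$ be the first date at which $r_n>\Gamma$ or $|\bar q_n-c|>b$. On $I$, we have $\tau>t_0$ and $\bar D_{t_0}\le\Gamma^2/8$.

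For $n<\tau$, we have $|m^i_n-\bar q_n|\le\Gamma$ and $V^i_n\le\Gamma^2$. By (8), for small $\gamma$ and all $n\le\tau$, the numbers $m^i_n$ and $\bar q_n$ lie in $J$ and differ by at most $3\Gamma$. Moreover,

$$
|m^i_t-q_n|\le3\Gamma\lambda_{n,t}\quad\text{for }n<t<\tau,\qquad\lambda_{n,t}=1+\log\frac t{n+1}.\tag{14}
$$

*Step 3: The noise is negligible.* Put $\bar u_n=2\ell(\bar q_n)$. Summation by parts gives

$$
R_t=W_t(u_t-\bar u_t)-\sum_{n<t}\xi_{n+1}(u_n-\bar u_n)+\sum_{n<t}(\bar u_{n+1}-\bar u_n)W_{n+1}.
$$

We have $|u_n-\bar u_n|\le C\Gamma$ for $n\le\tau$, and $|\bar u_{n+1}-\bar u_n|\le C\Gamma/(n+1)$ for $n<\tau$. Apply (9) to $W$ and to the second term stopped at $\tau$. For the third term, use

$$
\mathbb E\sum_{k\ge1}\frac{|W_k|}{k\max(k,t_0)^{3/4}}\le Ct_0^{-1/4}.
$$

Together these give $\mathbb E\sup_{t_0\le t\le\tau}t^{-3/4}|R_t|\le C\Gamma t_0^{-1/4}$. Consequently,

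$$
\mathbb E\Big[\sup_{t_0\le t\le\tau}\frac{|R_t|}t+\sum_{t_0\le t<\tau}\frac{|R_t|}{t^2}\Big]\le C\Gamma t_0^{-1/2}=o(\Gamma^2).\tag{15}
$$

*Step 4: The optimist is usually confident.* Let $e_n$ be the optimist's posterior standard deviation. By Lemma 5(b), $q_n$ is a submartingale. By (8), a signal 1 raises it by at least $e_n^2/q_n$. Hence $\mathbb E[(q_{n+1}-q_n)^2\mid h_n]\ge e_n^4$.

Let $n_j=2^j-1$. On $\{n_j<\tau\}$, the process $q_n-q_{n_j}+5\Gamma$ is a submartingale with values in $[0,10\Gamma]$ for $n_j\le n\le\min(n_{j+1},\tau)$. Its square increases in conditional expectation by at least $e_n^4$ at each step. Therefore

$$
\sum_{n_j\le n<n_{j+1}}\mathbb E[e_n^4;\,n<\tau]\le100\Gamma^2.
$$

By Hölder's inequality, the corresponding sum of first moments is at most $C\Gamma^{1/2}2^{3j/4}$. Summing over blocks,

$$
\sum_{n<t}\lambda_{n,t}\,\mathbb E[e_n;\,n<\tau]\le C\Gamma^{1/2}t^{3/4}.\tag{16}
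$$

*Step 5: Current forecasts rarely straddle past ones.* Fix a history $h_n$ with $n<\tau$. Let $i$ be the optimist at that history and $j$ the other trader. Lemma 5(b) and Jensen's inequality give, for $t>n$,

$$
\mathbb E[(q_n-m^i_t)_+\mid h_n]\le\mathbb E^i[(q_n-p)_+\mid h_n]\le e_n.\tag{17}
$$

Put $y=q_n-2e_n$. For $k\ge n$, define

$$
X_k=\mathbb E^i[(p-q_n)_+\mid h_k,\ p\ge y],\qquad Y_k=\mathbb E^j[(y-p)_+\mid h_k].
$$

At date $n$, trader $i$ assigns probability at least $3/4$ to $\{p\ge y\}$ and probability $O(\Gamma^2)$ to $\{0,1\}$. Thus $X_k$ is well defined at all later histories, and $X_n\le\frac43e_n$. Also $Y_n\le2\Gamma$.

We claim that $X_kY_k$ is a $Q^+$-supermartingale. Let

$$
\mu=\mathbb E^i[p\mid h_k,\ p\ge y]\ge\max(y,m^i_k).
$$

The variable $X_{k+1}$ is nondecreasing in $s_{k+1}$, and has mean $X_k$ if that signal is 1 with probability $\mu$. The variable $Y_{k+1}$ is nonincreasing in $s_{k+1}$, and has mean $Y_k$ if that probability is $m^j_k$. There are two cases.

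* If $q_k=m^i_k$, then $m^j_k\le q_k\le\mu$. Neither factor increases in conditional expectation, and their conditional covariance is nonpositive.
* If $q_k=m^j_k$, we may assume $Y_k>0$, since otherwise $Y_{k+1}=0$. By Bayes' rule, $\mathbb E[X_{k+1}Y_{k+1}\mid h_k]$ equals $Y_k$ times the mean of $X_{k+1}$ when the signal is 1 with probability $\mathbb E^j[p(y-p)_+\mid h_k]/Y_k$. This probability is at most $y\le\mu$, so that mean is at most $X_k$.

This proves the claim. Since $(m^i_t-q_n)_+\le X_t$ and $(y-m^j_t)_+\le Y_t$, (14) shows that on $\{t<\tau\}$,

$$
\begin{aligned}(q_t-q_n)_+(q_n-w_t)_+&=(m^i_t-q_n)_+(q_n-m^j_t)_++(m^j_t-q_n)_+(q_n-m^i_t)_+\\&\le X_tY_t+3\Gamma\lambda_{n,t}\big[2e_n+(q_n-m^i_t)_+\big].\end{aligned}
$$

By the claim and (17), the last expression has conditional expectation at most $C\Gamma\lambda_{n,t}e_n$ given $h_n$.

Let $O_t=\sum_{n<t}(q_t-q_n)_+(q_n-w_t)_+$. By (16), $\mathbb E[O_t;\,t<\tau]\le C\Gamma^{3/2}t^{3/4}$. Hence

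$$
\mathbb E\sum_{t_0\le t<\tau}\frac{O_t}{t^2}\le C\Gamma^{3/2}t_0^{-1/4}=o(\Gamma^2).\tag{18}
$$

Similarly, $(\bar q_t-\bar q_{t+1})_+\le t^{-2}\sum_{n<t}(q_n-q_t)_+$ and $q_t\ge m^i_t$. So (16) and (17) give

$$
\mathbb E\sum_{t_0\le t<\tau}(\bar q_t-\bar q_{t+1})_+\le C\Gamma^{1/2}t_0^{-1/4}=o(1).\tag{19}
$$

*Step 6: Disagreement stays small.* By Markov's inequality, outside an event of vanishing probability, the random quantities in (15) and (18) are $o(\Gamma^2)$ and the one in (19) is $o(1)$. For the rest of the proof, work on $I$ outside that event.

Let $P_t=\sum_{n<t}(w_t-q_n)_+^2$. Apply (13) with $(y,x,w)=(q_n,q_t,w_t)$, sum over $n<t$, and use (11). For $t_0\le t<\tau$, this yields

$$
\bar D_{t+1}-\bar D_t=\frac{D(q_t,w_t)-\bar D_t}{t+1}\le\frac{R_t+CO_t-4P_t}{t(t+1)}+4C_1\Gamma^2|\bar q_{t+1}-\bar q_t|.
$$

The total variation of $\bar q$ between $t_0$ and any $t\le\tau$ equals its net increase plus twice its downward movement. This is at most $b+o(1)\le2b$. Summing the last display, we obtain, for $t_0\le t\le\tau$,

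$$
\bar D_t+4\sum_{t_0\le k<t}\frac{P_k}{k(k+1)}\le\frac{\Gamma^2}8+8C_1b\,\Gamma^2+o(\Gamma^2)\le\frac{\Gamma^2}3.\tag{20}
$$

By (12), $r_t<\Gamma$ at all these dates, including $\tau$ if it is finite.

*Step 7: The forecasts move slowly.* Let $T'=\min(T,\tau)$ and $M=\lceil\sqrt{\log T}\rceil$. Let $K$ be the number of integers $k\ge1$ with $2t_0M^k\le T'$, so that $K\le2\log T/\log\log T$. For each such $k$, choose $t_k\in[t_0M^k,2t_0M^k)$ to minimize $P_t/t$. These intervals are disjoint, and $\sum1/(t+1)\ge1/2$ over each of them. So (20) gives $\sum_{k=1}^KP_{t_k}/t_k\le\Gamma^2$.

By Jensen's inequality over the dates before $t_{k-1}$, and since $t_k\le2Mt_{k-1}$,

$$
\bar q_{t_k}-\bar q_{t_{k-1}}\le\Gamma+(w_{t_k}-\bar q_{t_{k-1}})_+\le\Gamma+\sqrt{2MP_{t_k}/t_k}.
$$

Also $T'<2Mt_K$, so $\bar q_{T'}-\bar q_{t_K}\le\Gamma\log(2M)$. By the Cauchy–Schwarz inequality,

$$
\bar q_{T'}-c\le\gamma+\Gamma\big(K+\sqrt{2MK}+\log(2M)\big)\le C\gamma\frac{\log T}{\log\log T}\to0.
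$$

The bound on downward movement gives $\bar q_{T'}-c\ge-o(1)$. Thus neither stopping condition holds at $T'$, and so $T'=T<\tau$. Since $r_T\le\Gamma$ and $\bar q_T-c\to0$, the lemma follows. □

**Proof of Theorem 5.** Prices increase with $T$, and their lower limit is at least $\int v\,dG$. We may therefore enlarge $T$ so that $T\ge\varepsilon^{-2}$ in case (i) and $\log T\ge1/\varepsilon$ in case (ii). In the latter case, $\varepsilon\log T/\log\log T\to0$.

Take any sequence of priors within $\varepsilon$ of $G$ and any sequence of rules $\alpha$. Let $\Lambda\to\infty$, and put

$$
\gamma=\Lambda\varepsilon,\qquad t_0=\lceil1/(\Lambda\varepsilon^2)\rceil,\qquad c=\rho_{t_0}.
$$

If $\Lambda$ grows slowly enough, the numerical hypotheses of Lemma 6 hold with horizon $T-t_0$.

For each $a>0$ and small $\varepsilon$, coupling $F^i$ with $G$ shows that their laws of $h_{2t_0}$ differ in total variation by at most

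$$
\varepsilon+G([a,1-a]^c)+C_a\varepsilon\sqrt{t_0}.
$$

Since $\varepsilon^2t_0\to0$ and $a$ is arbitrary, this distance tends to zero. By Lemma 4, the laws of $h_{2t_0}$ under $G$, under each trader, and under every ownership rule are all within $o(1)$ of one another. In particular, the law of $c$ tends to $G$ under each of them.

For $n\ge t_0$, the process $\mathbb E^i[(p-c)^2\mid h_n]$ is a nonnegative $\Pr^i$-martingale with mean at most $1/(4t_0)$. The $\Pr^i$-probability that it ever exceeds $\gamma^2$ is at most $1/(4\Lambda)$. Hence, with $Q^+$-probability tending to 1, all these processes stay at or below $\gamma^2$ on $[t_0,2t_0]$.

Restart the market at $t_0$, with the posteriors as priors. Lemma 6 holds along every sequence, so its conclusion is uniform over the restarted markets with $c\in[a,1-a]$. Integrating over $h_{t_0}$ and then letting $a\downarrow0$ shows that

$$
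\max_i\mathbb E^i[(p-c)^2\mid h_T]\to0\quad\text{in }Q^+\text{-probability}.
$$

By Lemma 5(c) and the monotonicity of posteriors in the number of 1s,

$$
Q^\alpha(\tilde p>c+\eta\mid h_{t_0})\le\mathbb E\big[\max_iF^i_{h_T}(p>c+\eta)\,\big|\,h_{t_0}\big].
$$

The right side tends to zero in $Q^+$-probability. Being a function of $h_{t_0}$, it also does so in $Q^\alpha$-probability. Exchanging the two signals gives the same conclusion for $\{\tilde p<c-\eta\}$. So the law of $\tilde p$ under $Q^\alpha$ tends to $G$, and the theorem follows from (2). □

### A.5 *Proof of Theorem 6*

Relabel states and signals so that $v(p_A)\ge v(p_B)$ and $p_B<p_A$. We construct finitely supported priors. To obtain continuous positive densities, carry out the construction with $\varepsilon/2$ and use the continuity of $\Pi_T$. This changes only the constants.

*Step 1: A sufficient condition.* Suppose we have points $x_1<\dots<x_K=p_A$, with $x_1,\dots,x_N\in[p_B,p_B+\varepsilon]$ and $K\le\varepsilon^{-2}$, and dates $n_N<\dots<n_{K-1}$. Define

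$$
y_N=x_N,\qquad n_ky_k=n_{k-1}y_{k-1}+(n_k-n_{k-1})x_k.
$$

Suppose that $\varepsilon^3\le\mu\to0$, that $n_N\mu^2/\log(1/\varepsilon)\to\infty$, and that

$$
y_k\ge\zeta(x_{k+1-N},x_{k+1})+\mu,\qquad x_{k+1}-x_{k+1-N}\ge\mu\qquad(N\le k<K).\tag{21}
$$

We show that $\bar\Pi_N(\varepsilon,T)\ge v(p_A)-o(1)$ for $T\ge n_{K-1}$.

Assign $x_k$ to trader $k$ modulo $N$. Trader $i$ puts mass $(1-\varepsilon)\pi_B$ on $x_i$ and mass $(1-\varepsilon)\pi_A$ on $p_A$. He spreads the remaining mass $\varepsilon$ evenly over his assigned points. His prior is within $\varepsilon$ of $G$, and every assigned point has mass at least $\varepsilon^3$.

Work under $Q^+$. By the Azuma–Hoeffding inequality, the event $E=\{W_{n_k}\ge-\mu n_k/4\text{ for all }k\}$ has probability tending to 1. For $k>N$, let $E_k$ be the event that the trader assigned $x_k$ puts mass at most $\mu/4$ below $x_k$ at all dates $n\ge n_{k-1}$. On $E_k$, we have $q_n\ge x_k-\mu/4$ at those dates. Also, $q_n\ge x_N$ always.

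On $E\cap E_{N+1}\cap\dots\cap E_k$, it follows that $\rho_{n_k}\ge y_k-\mu/2$. Consider the trader assigned $x_{k+1}$. His atoms below $x_{k+1}$ are all at most $x_{k+1-N}$. By (4) and (21), their total posterior mass at date $n_k$ is at most

$$
\eta=\varepsilon^{-3}\exp(-2n_N\mu^2).
$$

This mass is a nonnegative supermartingale by Lemma 5(b). The probability that it is at most $\eta$ at date $n_k$ and yet $E_{k+1}$ fails is therefore at most $4\eta/\mu$. Since $K\eta/\mu\to0$, the event $E_K$ has probability tending to 1. No atom lies above $p_A$, so on $E_K$ some trader puts mass at least $1-\mu/4$ on $p_A$ at date $T$. The assertion follows from (2).

In the two constructions below, the first point that reaches or passes $p_A$ is replaced by $p_A$. This only lowers $\zeta$. The second inequality in (21) is preserved, because it follows from $x_k-x_{k-1}\ge\mu$.

*Step 2: Two traders.* Use Lemma 2 with $a=p_B$ and $a'=p_A$. Take

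$$
\mu=c^2\varepsilon^2,\qquad n_2=\lceil\varepsilon^{-5}\rceil,\qquad n_k=\lceil1/\mu\rceil\,n_{k-1}.
$$

Then $y_k\ge x_k-\mu$, so (21) holds. Since $K=O(1/\varepsilon)$, we have $\log n_{K-1}=O(\varepsilon^{-1}\log(1/\varepsilon))$. This proves part (ii).

*Step 3: Three or more traders.* Suppose that $z,\omega>1$ satisfy

$$
\nu\equiv1-\frac{z+z^{1-N}}2-\frac{z-1}{z\omega-1}>0.\tag{22}
$$

Fix a small constant $b>0$, and let $k_1$ be the last $k$ with $\varepsilon z^{k-N}\le b$. Put $n_N=\lceil\varepsilon^{-2}\log^2(1/\varepsilon)\rceil$ and

$$
x_k=p_B+\varepsilon z^{k-N}\quad(k\le k_1),\qquad n_k=\lceil\omega n_{k-1}\rceil\quad(N<k<k_1).
$$

Since $x_k-y_k\le(x_k-y_{k-1})/\omega$, induction gives

$$
x_k-y_k\le\frac{z-1}{z\omega-1}(x_k-p_B)\qquad(N\le k<k_1).
$$

For these $k$ and small $b$, (5) and (22) imply

$$
y_k-\zeta(x_{k+1-N},x_{k+1})\ge\nu(x_k-p_B)-C_0z^2(x_k-p_B)^2\ge\nu\varepsilon/2.
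$$

From $k_1$ on, keep the gap constant at $g=x_{k_1}-x_{k_1-1}$, which lies in $[b(z-1)/z^2,b]$. For $k\ge k_1$, set $x_{k+1}=x_k+g$ and $n_k=\lceil8z/g\rceil\,n_{k-1}$. Then $y_k\ge x_k-g/(8z)$. Because $N\ge3$, for small $b$,

$$
\zeta(x_{k+1-N},x_{k+1})\le\zeta(x_{k-2},x_{k+1})\le x_k-\frac g{2z}+9C_0g^2\le x_k-\frac g{4z}.
$$

Thus (21) holds for small $\varepsilon$ with $\mu=\varepsilon\min\{\nu/2,\,1-1/z\}$. The number of steps after $k_1$ is bounded independently of $\varepsilon$, and so are their time ratios. Hence

$$
n_{K-1}\le C\varepsilon^{-2-\log\omega/\log z}\log^2(1/\varepsilon).
$$

Any exponent greater than $2+\log\omega/\log z$ therefore suffices.

For $z=7/5$ and $\omega=15/2$, we have $\nu\ge11/245-4/95>0$ for every $N\ge3$, and $\omega<z^6$. So the exponent 8 suffices. Finally, if $1<z<2$ and $\omega>1/(2-z)$, then (22) holds for all large $N$. Since $-\log(2-z)/\log z\to1$ as $z\downarrow1$, the exponents can be chosen to tend to 3. □

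## References

Acemoglu, D., V. Chernozhukov, and M. Yildiz (2016), "Fragility of asymptotic agreement under Bayesian learning." *Theoretical Economics*, 11, 187–225.

Berk, R. (1966), "Limiting behavior of posterior distributions when the model is incorrect." *Annals of Mathematical Statistics*, 37, 51–58.

Blackwell, D. and L. Dubins (1962), "Merging of opinions with increasing information." *Annals of Mathematical Statistics*, 33, 882–886.

Cripps, M., J. Ely, G. Mailath, and L. Samuelson (2008), "Common learning." *Econometrica*, 76, 909–933.

Csiszár, I. and G. Tusnády (1984), "Information geometry and alternating minimization procedures." *Statistics & Decisions*, Supplement 1, 205–237.

Diaconis, P. and D. Freedman (1990), "On the uniform consistency of Bayes estimates for multinomial probabilities." *Annals of Statistics*, 18, 1317–1327.

Freedman, D. (1965), "On the asymptotic behavior of Bayes estimates in the discrete case II." *Annals of Mathematical Statistics*, 36, 454–456.

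Golub, B. and S. Morris (2017), "Expectations, networks, and conventions." Working paper.

Han, J. and A. Kyle (2018), "Speculative equilibrium with differences in higher-order beliefs." *Management Science*, 64, 4317–4332.

Harrison, J. M. and D. Kreps (1978), "Speculative investor behavior in a stock market with heterogeneous expectations." *Quarterly Journal of Economics*, 92, 323–336.

Kabanov, Y., R. Liptser, and A. Shiryaev (1986), "On the variation distance for probability measures defined on a filtered space." *Probability Theory and Related Fields*, 71, 19–35.

Morris, S. (1996), "Speculative investor behavior and learning." *Quarterly Journal of Economics*, 111, 1111–1133.

Muhle-Karbe, J. and M. Nutz (2018), "A risk-neutral equilibrium leading to uncertain volatility pricing." arXiv:1612.09152.

Rubinstein, A. (1989), "The electronic mail game: Strategic behavior under 'almost common knowledge'." *American Economic Review*, 79, 385–391.

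Savage, L. (1954), *The Foundations of Statistics*. Wiley, New York.

Scheinkman, J. and W. Xiong (2003), "Overconfidence and speculative bubbles." *Journal of Political Economy*, 111, 1183–1220.

Steiner, J. and C. Stewart (2015), "Price distortions under coarse reasoning with frequent trade." *Journal of Economic Theory*, 159, 574–595.

Weinstein, J. and M. Yildiz (2007), "A structure theorem for rationalizability with application to robust predictions of refinements." *Econometrica*, 75, 365–400.

Werner, J. (2017), "Speculative bubbles, heterogeneous beliefs, and learning." Working paper, University of Minnesota.

Werner, J. (2026), "Understanding speculative bubbles: Insights from theory and empirical research." Working paper, University of Minnesota.
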